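\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pART}{p_{\mathrm{ART}}}

\title{Validity of the Adaptive Randomization Test:\\ A Proof by Swapping Seeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experimenters often choose each treatment in the light of earlier responses, and afterwards want to know whether the treatment $X$ has any effect on the response $Y$ once other factors $Z$ are held fixed. The adaptive randomization test (ART) of Ham and Qiu answers this question by re-running the treatment rule on the observed values of $Z$ and $Y$. Its finite-sample validity has been proved by induction on joint densities, and it also follows from a factorization of the likelihood. We give a proof that needs neither calculation. When the experiment and its resamples are generated from independent random seeds, exchanging the seed of the real treatments with the seed of a resample exchanges those two sequences and, under the null hypothesis, changes nothing else. A count of ranks then gives the theorem, including its conditional form, whether or not densities exist.
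\end{abstract}

\tableofcontents

\section{Introduction}

A randomization test compares the treatments that were assigned with treatments that could have been assigned. For independent and identically distributed (\textit{iid}) data, the conditional randomization test of \citet{CRT} uses this idea to decide whether $X$ affects $Y$ given $Z$. It needs the distribution of $X$ given $Z$ and no model for the response.

In an adaptive experiment, later treatments depend on earlier responses. The treatment sequence and the response sequence are then dependent even if the treatment does nothing. \citet{HQ} showed that a randomization test is nevertheless available, provided that $Z$ is not chosen by looking at past values of $X$. They call it the adaptive randomization test (ART), and its validity is their main result (their Theorem~2.1 and Remark~1).

\subsection{Our Contributions and Overview}

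We give a simpler proof of that result. The existing arguments study the treatment sequence, and so they have to work out its distribution given everything else that was observed. We study the random numbers that produce the treatment sequence, which we call its \emph{seed}. Under the null hypothesis, the seed has no influence on $Z$ or $Y$. The symmetry that the test requires therefore comes from exchanging two \textit{iid} vectors of uniform random variables.

The proof has three short steps: simulate, swap and count. Its only tool is inverse transform sampling, which Section~\ref{sec:inverse} recalls with proof. Section~\ref{sec:method} states the theorem and compares the proof with the earlier ones, and Section~\ref{sec:conclusion} concludes. The complete proof is in Appendix~\ref{app:proof}.

\subsection{Related Works and Setting}

Re-running an adaptive assignment rule with outcomes and covariates held fixed is older than the ART. \citet{SS} developed such tests for clinical trials and gave general conditions for type-1 error control. \citet{BS} treated time series experiments with fixed potential outcomes.

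The closest later work is \citet{NJ}. Their weighted randomization test applies whenever the null likelihood is proportional to the product of the assignment probabilities, and it contains the ART as the case of equal weights. They prove validity for discrete data by Bayes' theorem (see their Theorem~2.1 and Remark~1). The same product of assignment probabilities underlies the selective tests of \citet{FZG}. Specializing this likelihood approach to the ART gives the shortest earlier proof that we know, and we use it as our benchmark in Section~\ref{sec:discussion}.

The ingredients of our proof are classical. Writing a random draw as a function of its inputs and independent noise is standard in probability \citep[Lemma~3.22]{Kall} and in structural causal models \citep{Pearl}. Both \citet{FZG} and \citet{Zeng} describe adaptive assignments in this way when setting up their models. Averaging a rejection rule over measure-preserving transformations goes back at least to \citet{Hoeff}. The count of ranks is the usual one for Monte Carlo tests \citep{Dwass,Barnard}, and \citet{Harrison} gives a weighted version. Our contribution is only to apply these ideas to the seeds so that the distributional part of the proof disappears. We know of no earlier proof of the theorem by this route.

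Throughout, the variables take values in standard Borel spaces, that is, spaces that can be identified measurably with Borel subsets of $\mathbb{R}$. These include all countable sets, Euclidean spaces and Polish spaces. Remark~\ref{rem:general} explains how to drop even this convention. Conditional distributions are probability kernels and need not have densities.

\subsection{Inverse Transform Sampling}
\label{sec:inverse}

Let $K(\cdot\mid c)$ be a probability kernel with values in a Borel set $S\subseteq\mathbb{R}$. For $0<u<1$, define its \emph{sampler} to be the quantile function
\[
K^*(c;u)=\min\bigl\{r\in\mathbb{R}: K((-\infty,r]\mid c)\ge u\bigr\}.
\]
Then $K^*(c;u)\le r$ if and only if $u\le K((-\infty,r]\mid c)$. This shows that $K^*$ is jointly measurable, and that $K^*(c;U)\sim K(\cdot\mid c)$ when $U$ is uniform on $(0,1)$. Values outside $S$ have probability zero, and we replace them by one fixed point of $S$. The sampler depends on $c$ only through $K(\cdot\mid c)$, so \emph{any argument ignored by a kernel is also ignored by its sampler}.

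\section{Methodology}
\label{sec:method}

The definitions, the assumption and the theorem in this section are those of \citet{HQ}, stated for kernels. We write $X_{1:t}=(X_1,\dots,X_t)$, with $X_{1:0}$ empty, and $\bX=X_{1:n}$. The same notation is used for the other variables.

\subsection{Sequential Adaptive Sampling Procedure}

At each time, the experimenter draws $(X_t,Z_t)$ from a known distribution that may depend on the whole past. Let $h_t$ be its $Z_t$-marginal, and fix a version $g_t$ of its conditional distribution of $X_t$ given $Z_t$. The response comes from an unknown kernel $f_Q$.

\begin{definition}[Sequential adaptive sampling]
\label{def:sampling}
For $t=1,\dots,n$, the variables $Z_t,X_t,Y_t$ have, in this order, the following conditional distributions given all earlier variables:
\begin{align*}
Z_t&\sim h_t(\cdot\mid X_{1:(t-1)},Z_{1:(t-1)},Y_{1:(t-1)}),\\
X_t&\sim g_t(\cdot\mid X_{1:(t-1)},Z_{1:t},Y_{1:(t-1)}),\\
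Y_t&\sim f_Q(\cdot\mid X_t,Z_t).
\end{align*}
\end{definition}

An experiment without other factors is the case in which $Z_t$ is constant.

\subsection{Hypothesis Test}

The null hypothesis says that the distribution of the response ignores the treatment:
\[
H_0:\quad f_Q(\cdot\mid x,z)=f_Q(\cdot\mid x',z)\quad\text{for all }x,x',z.
\]

\subsection{Adaptive Randomization Test (ART)}

A resample is a new run of the treatment rule. It is shown the observed factors and responses together with its own earlier treatments.

\begin{definition}[Natural adaptive resampling]
\label{def:resampling}
Given $(\bX,\bZ,\bY)$, the sequences $\tilde{\bX}^1,\dots,\tilde{\bX}^B$ are generated independently of one another by the successive draws\footnote{The denominators displayed in Definition~2.2 of \citet{HQ} contain misprints. We follow the text after that definition and their proof, both of which use the conditional distribution $g_t$.}
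\[
\tilde X^b_t\sim g_t(\cdot\mid \tilde X^b_{1:(t-1)},Z_{1:t},Y_{1:(t-1)}),\qquad t=1,\dots,n.
\]
\end{definition}

The design is subject to one restriction.

\begin{assumption}[$Z$ ignores past treatments]
\label{ass:main}
For every $t$, the kernel $h_t$ does not depend on its argument $x_{1:(t-1)}$.
\end{assumption}

For a measurable real-valued test statistic $T$, the ART reports
\[
\pART=\frac{1+\#\bigl\{1\le b\le B: T(\tilde{\bX}^b,\bZ,\bY)\ge T(\bX,\bZ,\bY)\bigr\}}{B+1}.
\]

To see why this should be valid, picture $B+1$ copies of the treatment rule running side by side, each with its own seed. Copy $0$ assigns the real treatments. It differs from the others only in that its output is passed to $h_t$ and $f_Q$. By Assumption~\ref{ass:main} and $H_0$, both ignore that output. It therefore makes no difference to $(\bZ,\bY)$ which seed is given to copy $0$.

\begin{theorem}[Validity of the ART; \citealp{HQ}]
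\label{thm:main}
Let the data follow Definition~\ref{def:sampling}, let the resamples follow Definition~\ref{def:resampling}, and suppose that Assumption~\ref{ass:main} and $H_0$ hold. Then, for all $n,B\ge1$, every test statistic $T$ and every $\alpha\in[0,1]$,
\[
\PP(\pART\le\alpha\mid\bZ,\bY)\le\alpha\ \text{ almost surely},
\qquad\text{and}\qquad
\PP(\pART\le\alpha)\le\alpha .
\]
\end{theorem}

Appendix~\ref{app:proof} turns the picture above into a proof.

\begin{remark}[Other response models]
The proof uses $H_0$ only to remove the treatments from the formula for $Y_t$. It is unchanged if the distribution of $Y_t$ also depends on $t$, $Z_{1:(t-1)}$ and $Y_{1:(t-1)}$. In particular, it covers the finite-population version in \citet{HQ}, where Fisher's sharp null makes $Y_t$ a fixed function of $t$ and $Z_t$.
\end{remark}

\begin{remark}[Role of the assumption]
Without Assumption~\ref{ass:main}, exchanging seeds can change $\bZ$, and the conclusion can fail. Take $n=2$, constant responses, $X_1$ uniform on $(0,1)$ and $Z_2=X_1$. If $T$ is the indicator of $x_1=z_2$, then $\pART=1/(B+1)$ almost surely.
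\end{remark}

\subsection{Discussion of the Earlier Proofs}
\label{sec:discussion}

\citet{HQ} show by induction on $t$ that a resampled history of length $t$ has the same distribution as the real one. The inductive step consists of two chains of identities between densities, with eleven equalities in all. They then condition on $(\bZ,\bY)$ and invoke the validity of rank $p$-values.

The likelihood approach is shorter. For discrete data, under $H_0$ and Assumption~\ref{ass:main}, the joint mass function can be regrouped as
\begin{equation}
\label{eq:factor}
\Bigl[\prod_{t=1}^n h_t(z_t\mid z_{1:(t-1)},y_{1:(t-1)})\,f_Q(y_t\mid z_t)\Bigr]
\Bigl[\prod_{t=1}^n g_t(x_t\mid x_{1:(t-1)},z_{1:t},y_{1:(t-1)})\Bigr].
\end{equation}
Summing over $x_n,\dots,x_1$ shows that the first bracket is the marginal of $(\bZ,\bY)$. Dividing by it shows that the second bracket is the conditional distribution of $\bX$. This agrees with the resampling distribution, and one again finishes with ranks. The calculation carries over to joint densities, but simple adaptive designs can lack one. For example, if $Y_1$ is Gaussian and the next dose is $X_2=Y_1\pm1$ according to a coin toss, then $(X_2,Y_1)$ has no atoms and lies on two lines. For such designs, \eqref{eq:factor} has to be recast as an interchange of integrals.

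Both routes spend their effort on identifying the distribution of $\bX$ given $(\bZ,\bY)$. Our proof omits this step. It forms no likelihood, marginal or quotient, and it treats discrete, continuous and singular designs at once. In their place it uses the quantile function and a check of which variables occur in two formulas. The count of ranks is common to all three proofs. The saving in length is large relative to the original proof. Relative to \eqref{eq:factor} for discrete data, which is already brief, the saving lies in having nothing to calculate.

\section{Concluding Remarks}
\label{sec:conclusion}

Under the null hypothesis, the ART is an ordinary Monte Carlo test in which the randomized object is the seed. The adaptivity of the design affects only the function that turns a seed into a value of the test statistic, and validity does not depend on that function. Power does depend on it, and our argument says nothing about the power results of \citet{HQ}. When $Z$ reacts to past treatments the swap is no longer available, and a method such as the weighted test of \citet{NJ} is needed.

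\appendix

\section{Proof of the Main Result Presented in Section~\ref{sec:method}}
\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\bX^0=\bX$, and $\bX^b=\tilde{\bX}^b$ for $b\ge1$. With $b$ and $c$ ranging over $\{0,\dots,B\}$, put
\[
T_b=T(\bX^b,\bZ,\bY),\qquad p_b=\frac{\#\{c:T_c\ge T_b\}}{B+1},
\]
so that $p_0=\pART$.

\medskip\noindent\emph{Simulate.}
Take independent uniform variables $V_t,W_t,U^b_t$, and call $\bU^b=(U^b_1,\dots,U^b_n)$ the $b$th seed. Using the samplers of Section~\ref{sec:inverse}, we may assume that
\begin{gather}
Z_t=h_t^*(Z_{1:(t-1)},Y_{1:(t-1)};V_t),\qquad Y_t=f_Q^*(Z_t;W_t),\label{eq:ZY}\\
X^b_t=g_t^*(X^b_{1:(t-1)},Z_{1:t},Y_{1:(t-1)};U^b_t),\qquad b=0,\dots,B,\label{eq:X}
\end{gather}
where Assumption~\ref{ass:main} and $H_0$ have removed the treatment arguments from \eqref{eq:ZY}. Indeed, when these formulas are evaluated in the order of Definitions~\ref{def:sampling} and~\ref{def:resampling}, each draw uses a fresh uniform variable and so has the prescribed conditional distribution.

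\medskip\noindent\emph{Swap.}
Exchange $\bU^0$ and $\bU^b$. By \eqref{eq:ZY}, the pair $(\bZ,\bY)$ is a function of the $V_t$ and $W_t$ alone, so it does not change. By \eqref{eq:X}, the sequences $\bX^0$ and $\bX^b$ trade places and the other sequences stay the same. Thus $p_0$ becomes $p_b$. The exchange preserves the joint distribution of the uniform variables, so
\begin{equation}
\label{eq:sym}
(p_b,\bZ,\bY)\overset{d}{=}(p_0,\bZ,\bY)\qquad\text{for every }b.
\end{equation}

\medskip\noindent\emph{Count.}
Let $R=\{b:p_b\le\alpha\}$. Then $|R|\le\alpha(B+1)$: if $R$ is nonempty and $m\in R$ has the smallest statistic in $R$, then every $c\in R$ has $T_c\ge T_m$, whence $|R|\le(B+1)p_m\le\alpha(B+1)$. For any event $E$ determined by $(\bZ,\bY)$, Equation~\eqref{eq:sym} now gives
\[
\PP(\{p_0\le\alpha\}\cap E)
=\frac{1}{B+1}\sum_{b=0}^B\PP(\{p_b\le\alpha\}\cap E)
=\frac{\mathbb{E}\bigl[\,|R|\,\mathbf{1}_E\bigr]}{B+1}
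\le\alpha\,\PP(E).
\]
Since $E$ is arbitrary, this is the conditional bound. Taking $E$ to be the whole sample space gives the unconditional one.
\end{proof}

\begin{remark}[Domains that are not standard Borel]
\label{rem:general}
The proof uses the Borel convention only to construct the samplers. On arbitrary measurable spaces, with the kernels given, \eqref{eq:sym} still follows from a density-free reading of \eqref{eq:factor}. By Tonelli's theorem, two consecutive draws can be interchanged if neither uses the value of the other. Under $H_0$ and Assumption~\ref{ass:main}, we can therefore move $X_n,X_{n-1},\dots,X_1$ in turn past all later draws of $Z$ and $Y$. The real treatments then form one more run of Definition~\ref{def:resampling}, so $\bX^0,\dots,\bX^B$ are \textit{iid} given $(\bZ,\bY)$. This gives \eqref{eq:sym}, and the count applies unchanged.
\end{remark}

\end{document}
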